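# A Polynomial-Time Additive Approximation Scheme for Multi-Market Hydro Scheduling with Few Junctions per River and Fast-Mixing Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a hydropower producer who bids on a spot market and on two reserve markets and must deliver under every reserve activation. We give a deterministic algorithm that runs in time polynomial in the number of reservoirs, the horizon and the size of the uncertainty model. It returns a policy that is feasible with probability one and whose expected revenue is optimal up to any fixed fraction of the market value of the installed capacity. Reservoir sizes, heads and the number of rivers are arbitrary, and pumps are allowed. We assume that the equipment is time-invariant and that each river has a bounded number of junctions. On every arc, natural discharge plus pump capacity must stay above a fixed fraction of the river's flow scale. The uncertainty consists of an explicit scenario tree and a finite Markov chain with bounded mixing time. The algorithm solves planner-trader linear programs with blocks of $k$ days, where $k$ does not depend on the number or the size of the reservoirs. In general our bound on $k$ is extremely large. For a single cascade without pumps that trades on the spot market under independent daily noise, we show that the gap is $O(\sqrt{\log k/k})$, which is tight up to the logarithm.

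## 1 Introduction

A river with many dams stores energy on many time scales. Its upper lake may hold a season's inflow while the ponds below it hold a few hours' worth, and every release changes what the downstream plants can do. Reserve markets add a further difficulty. The producer promises capacity a day ahead, the system operator decides hour by hour how much of it to call, and the promise must be kept in every case.

Schindler et al. (2021) formulate this problem as a multistage stochastic program and divide it between a *planner*, who sets reservoir targets, and a *trader*, who bids within each day. If the targets are fixed a day ahead, the trader's problem becomes a small linear program. The planner's problem is then treated with affine decision rules and sampling. They give no bound on the revenue lost in these steps. This leaves a basic question open: can the original problem be solved to a prescribed accuracy with an effort that is polynomial in both the number of reservoirs and the number of stages?

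We answer this question affirmatively for a broad class of systems. Our traders work on blocks of several days and disregard the noise of earlier blocks. They may borrow water at a penalty to meet the planner's targets. The main task is to show that a block length independent of the system size suffices. The obstacle is that a single overdrawn reservoir can disrupt a whole river, and in a long river some reservoir may be overdrawn in every block. We avoid a union bound over the reservoirs by truncating the drawdown on each arc separately, in a way that keeps the schedule feasible.

Our contributions are the following.

*(i)* We give a polynomial-time additive approximation scheme for the multi-market problem with pooled bids, pumps and random inflows (Theorem 1). The benchmark is the best non-anticipative policy, with no information restriction. The exponent of the running time depends only on the accuracy, the mixing time, the number of junctions per river and a minimum-discharge ratio.

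*(ii)* Under the same assumptions, we show that near-optimal reservoir targets need to depend only on the scenario tree and the current state of the Markov chain. We also show how to operate the system without the borrowed water while honoring every reserve call (Propositions 3–5).

*(iii)* For a pump-free cascade on the spot market with independent daily noise, we determine the gap of the decomposition up to a logarithmic factor (Theorem 2). This result needs no minimum discharge.

The results have clear limits. The error is additive. Rivers with unboundedly many junctions are not covered, and uncertainty with long memory must be listed in the scenario tree. Theorem 1 is a complexity result whose constants are far too large for computation, and we report no experiments.

The standard method for multi-reservoir scheduling is stochastic dual dynamic programming (Pereira and Pinto 1991), which Löhndorf et al. (2013) apply to bidding with Markovian data. Its worst-case iteration bounds are exponential in the number of state variables (Lan 2022, Zhang and Sun 2022). The approximation scheme of Chen et al. (2014) likewise needs a fixed dimension. The guarantees for sampled scenario trees and for dynamic stochastic approximation are instead exponential in the horizon (Shapiro and Nemirovski 2005, Lan and Zhou 2021).

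Spatial decomposition (Carpentier et al. 2018) and two-stage decision rules (Bodur and Luedtke 2022) scale to large systems and yield bounds, but they cannot be driven to a prescribed accuracy. The separation of reservoir planning from short-term bidding goes back at least to Pritchard et al. (2005).

The closest complexity results are the simulation-based gradient methods of Cetin et al. (2025) and Zhang and Jaillet (2025). They attain an error proportional to the horizon under general dependence, which is a weaker assumption than ours. The former treat packing problems with sparse columns. The latter couple the stages through the objective or a saddle-point formulation, and their constants depend on domain sizes and Lipschitz constants. Neither enforces reservoir balances and delivery obligations almost surely. We know of no published scheme for our problem that is polynomial in both reservoirs and stages.

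Three ingredients of our proofs are borrowed. Schindler et al. (2021) simplify policies by conditional expectations and absorb surplus energy by spilling. We select the block length by the energy-increment argument behind Szemerédi's regularity lemma (see Tao 2006). Proposition 6 is a sensitivity bound of a kind familiar from inventory theory (Zipkin 2008, Li and Yu 2014).

Section 2 presents the model, and Section 3 introduces the decomposition. Section 4 bounds its loss, and Section 5 derives the sharp rate for cascades. All proofs are in the appendix.

**Notation.** Inequalities, minima and maxima of vectors are componentwise. A scalar that is added to or compared with a vector applies to every component. We write $x^+=\max\{x,0\}$. Relations between random variables are required on all outcomes of positive probability.

## 2 Bidding Model

We use the model of Schindler et al. (2021) with time-invariant equipment and finitely many outcomes. All data are rational. The horizon has $D$ days of $H$ hours, and $T=DH$. Each day begins with a *bidding moment*.

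The reservoirs and a sink are the nodes of a directed acyclic graph with $A$ arcs, and every reservoir has an outgoing arc. The incidence matrix $M$ has one row per reservoir, with entry $-1$ for a leaving arc and $+1$ for an entering arc. The reservoir capacities are $\bar w\ge0$, and the initial levels satisfy $0\le w_0\le\bar w$.

Arc $a$ has turbine capacity $\bar g_a$, pump capacity $\bar p_a$ and conversion factors $0\le\eta_a\le\zeta_a$. Arcs into the sink have no pumps. Turbine flows $g\in[0,\bar g]$, pump flows $p\in[0,\bar p]$ and spills $z\ge0$ produce the net flow $f=g-p+z$ and the net energy $\eta^\top g-\zeta^\top p$. We set
$$P_a=\eta_a\bar g_a+\zeta_a\bar p_a,\qquad P^+=\eta^\top\bar g,\qquad P^-=\zeta^\top\bar p,\qquad P=P^++P^->0,$$
$$Q(f)=\sum_a\min\{\zeta_af_a,\ \eta_af_a,\ \eta_a\bar g_a\}.$$
The function $Q$ is concave and nondecreasing. It allows us to work with net flows only.

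**Proposition 1.** *A net flow $f$ and a net energy $E$ can be realized together if and only if $f\ge-\bar p$ and $-P^-\le E\le Q(f)$.*

The uncertainty has two parts. A *scenario* $\omega$ is drawn from an explicit tree with $N$ leaves, and its day-$d$ node is revealed at the bidding moment of day $d$. The tree can describe arbitrary long-range dependence, such as wet and dry years.

Given $\omega$, the *daily outcomes* $\xi_1,\dots,\xi_D$ form a Markov chain with at most $m$ states and a fixed initial state $\xi_0$. The transition matrix into day $d$ depends on $\omega$ only through its day-$d$ node. The outcome $\xi_d$ describes the whole day, including its activation sequence, and is revealed in a prescribed way from the bidding moment to the last hour. The number of histories can thus be $Nm^D$.

The inflows $\phi_t\ge0$ and the activated fractions $\alpha_t,\beta_t\in[0,1]$ of the reserve-up and reserve-down bids are functions of the current tree node and the part of $\xi_d$ revealed by hour $t$. The unit revenues $\pi^s_t,\pi^u_t,\pi^v_t$ of the three bids are functions of the current node and $\xi_d$. They include capacity and activation payments.

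The producer chooses the bids $(s_t,u_t,v_t)$ for all hours of a day at its bidding moment and the flows $f_t$ in hour $t$. The bidding problem is
$$\mathrm{OPT}=\max\ \mathbb E\sum_{t=1}^T\big(\pi^s_ts_t+\pi^u_tu_t+\pi^v_tv_t\big)\tag{C}$$
over all non-anticipative decisions that satisfy, for every $t$,
$$u_t,v_t\ge0,\qquad s_t-v_t\ge-P^-,\qquad s_t+u_t\le P^+,\tag{1a}$$
$$f_t\ge-\bar p,\qquad s_t+\alpha_tu_t-\beta_tv_t\le Q(f_t),\tag{1b}$$
$$w_t=w_{t-1}+\phi_t+Mf_t,\qquad0\le w_t\le\bar w.\tag{1c}$$
By Proposition 1, these constraints allow the committed energy to be delivered exactly. Reserve bids are scaled so that full activation corresponds to the value 1. The last two inequalities in (1a) then follow from deliverability whenever full activation is possible, as it is in the original model.

We measure errors against the market value of the installed capacity. Put $\pi_t=|\pi^s_t|+|\pi^u_t|+|\pi^v_t|$, choose $\bar\pi>0$ with $\frac1T\sum_t\mathbb E\pi_t^2\le\bar\pi^2$, and define
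$$\Gamma=\bar\pi PT.$$

A *river* is a connected component of the reservoir graph without the sink, together with its arcs into the sink. Its arcs are partitioned into *reaches*. These are the maximal directed paths whose interior nodes have exactly one incoming and one outgoing arc. A cascade of any length is a single reach, and placing further dams along a reach does not change the number of reaches.

Let $P_j$ be the sum of $P_a$ over the arcs of river $j$, and let $q_i$ be the largest possible hourly inflow into reservoir $i$. The *flow scale* $B_j>0$ is any number that bounds the sum of the $q_i$ in river $j$ and each of its turbine and pump capacities. The *natural discharge* $n_t\ge0$ is the flow that passes all inflows to the sink at once, with fixed proportions at forks. Thus $Mn_t=-\phi_t$.

**Assumption 1 (Rivers).** *Every river has at most $J$ reaches. There is $\vartheta\in(0,1]$ with $n_{t,a}+\bar p_a\ge\vartheta B_j$ for all hours $t$, all rivers $j$ and all arcs $a$ of river $j$.*

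**Assumption 2 (Mixing).** *There is an integer $\tau\ge1$ such that, for all $\omega$ and $d$, the laws of $\xi_{d+\tau}$ given any two values of $\xi_d$ have total variation distance at most $1/2$.*

Independent days satisfy Assumption 2 with $\tau=1$. Neither assumption restricts reservoir sizes, initial levels or heads.

Although spillage is unlimited, very large flows are never needed, because spills can be postponed.

**Proposition 2.** *If every river has at most $J$ reaches, then (C) has an optimal policy with $|f_{t,a}|\le2JB_j$ on every arc $a$ of every river $j$.*

## 3 Planner-Trader Decomposition with Multi-Day Blocks

Divide the horizon into consecutive *blocks* of $k$ days, of which the last may be shorter. The *eve* of a block is the day before it starts, and $I^+$ denotes the block after $I$. A non-anticipative decision is *$I$-adapted* if it depends only on $\omega$ and on the daily outcomes of $I$ and its eve.

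**Approximation 1 (Block information restriction).** *The planner chooses the starting levels $W_I$ of block $I$ as a function of the tree node and the daily outcome of its eve. The first block starts at $w_0$. The trader's decisions in block $I$ are $I$-adapted.*

Random inflows may put the next target out of reach. We therefore let the trader borrow water $h_I\ge0$ and spill water $z_I\ge0$ at the end of the block. Borrowing in river $j$ costs $\Lambda_j$ per unit, and $h^j$ denotes the total amount borrowed there. The resulting problem is
$$\begin{aligned}\mathrm{LP}_k=\max\ \ &\mathbb E\sum_t\big(\pi^s_ts_t+\pi^u_tu_t+\pi^v_tv_t\big)-\sum_j\Lambda_j\,\mathbb E\,h^j\\ \text{s.t.}\ \ &\text{(1a)–(1c) within each block }I\text{, starting from }W_I,\\&W_{I^+}=w_{\text{end of }I}+h_I+Mz_I\ \text{ for all blocks but the last},\\&\text{Approximation 1}.\end{aligned}\tag{P$_k$}$$
Each constraint involves at most $k+1$ daily outcomes. Hence (P$_k$) is a linear program with $O(ATNm^{k+1})$ variables and constraints.

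Fix an accuracy $\varepsilon\in(0,1)$. In this section and the next we use
$$\sigma=\varepsilon\vartheta,\qquad\Lambda_j=\frac{4\bar\pi P_j}{\varepsilon\sigma^2B_j}.$$
Borrowed water does not exist, so a solution of (P$_k$) cannot be used directly. We set aside a share $\varepsilon$ of the system to replace the missing water gradually, and we lower the bids while this is under way.

**Proposition 3.** *Let Assumption 1 hold and let $k\ge4/(\varepsilon^2\sigma)$. An optimal solution of (P$_k$) yields a feasible policy for (C) with expected revenue at least $\mathrm{LP}_k-6\varepsilon\Gamma$. Its decisions can be computed from that solution in polynomial time.*

## 4 Loss of the Information Restriction

We now construct a good solution of (P$_k$) from an optimal policy for (C). The construction serves only the analysis. Since water can be measured in a separate unit in each river, we take $B_j=1$ from now on. We set
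$$V=6JH,\qquad\delta=\Big(\frac{\varepsilon^2\sigma^3}{800J^3}\Big)^2,\qquad L=\big\lceil(31/\delta)^2\big\rceil,\qquad\mathcal K=\{\tau L^2,\tau L^3,\dots,\tau L^{L+1}\}.$$

Blending the policy of Proposition 2 with the natural discharge gives a feasible *reference policy* (Lemma 1 in the appendix). It earns at least $\mathrm{OPT}-2\varepsilon\Gamma$ and satisfies
$$f_t\ge-\bar p+\sigma,\qquad\|f_t\|_\infty\le2J,\qquad s_t-v_t\ge-P^-+\sigma P/2.\tag{2}$$
We describe it by the volumes that it holds back on each arc,
$$y_t=\sum_{t'\le t}(n_{t'}-f_{t'}),\qquad\text{so that}\qquad w_t=w_0-My_t.$$

For a random variable $X$, let $X^\omega$ be its conditional expectation given $\omega$. Let $X^I$ be its conditional expectation given $\omega$ and the daily outcomes of block $I$ and its eve. The averaged schedule $y^I$ is feasible within block $I$, but the schedules of consecutive blocks do not fit together. To measure the mismatch, let $t_I$ be the last hour before block $I$, and define
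$$e^I_t=y^I_t-y^\omega_t,\qquad\nu^I_t=\sum_{t_I<t'\le t}(n_{t'}-n^\omega_{t'}).$$
Here and below, $t$ ranges over $t_I$ and the hours of $I$.

We control these deviations individually on only a few arcs. Split each reach into subpaths, called *segments*, such that the $q_i$ of the interior reservoirs of each segment sum to at most $\sigma$. A greedy split makes at most $1/\sigma$ cuts per river. *Mark* the first and the last arc of every segment. The set $\mathcal M_j$ of marked arcs in river $j$ then has at most $2(J+1/\sigma)\le4J/\sigma$ elements. Define
$$Z_I=\sum_a\frac{P_a}P\max_t|e^I_{t,a}|+\sum_j\frac{P_j}{P|\mathcal M_j|}\sum_{a\in\mathcal M_j}\Big(\max_t|e^I_{t,a}|+\max_t|\nu^I_{t,a}|\Big).$$

**Proposition 4.** *Let Assumptions 1 and 2 hold and let $D\ge\max\mathcal K$. For some $k\in\mathcal K$, the blocks of length $k$ satisfy*
$$\sum_I\mathbb EZ_I\le3\delta DV\qquad\text{and}\qquad\sum_I\mathbb E\|e^I_{t_I}\|_\infty\le\delta DV.\tag{3}$$

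The first bound is only an average over the arcs, whereas the water to be borrowed is governed by the worst arc. We close this gap with a floor. Let $r=\sqrt\delta\,kV$. For an arc $a$ of river $j$ whose segment begins with arc $b$, set
$$\ell_{t,a}=y^\omega_{t,a}+\nu^I_{t,b}-r-\rho_{t,j},\qquad\rho_{t,j}=\max_{t_I\le t'\le t}\Big(\max_{c\in\mathcal M_j}|e^I_{t',c}|+\max_{c\in\mathcal M_j}|\nu^I_{t',c}|\Big),\tag{4}$$
and let the trader follow $\hat y^I_t=\max\{y^I_t,\ell_t\}$.

Inside a segment, every reservoir constraint bounds the difference of two coordinates, and such constraints survive a componentwise maximum. On marked arcs the floor never binds. The truncation therefore alters only the arcs that are themselves overdrawn.

**Proposition 5.** *Let Assumption 1 hold. If $k\in\mathcal K$ satisfies (3), then $\mathrm{LP}_k\ge\mathrm{OPT}-6\varepsilon\Gamma$.*

Propositions 3–5 combine to give our main result.

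**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\varepsilon\in(0,1)$ be rational. Solve (P$_k$) for every $k\in\mathcal K$, and implement the solution of largest value as in Proposition 3. This policy is feasible in (C) with probability one, and its expected revenue is at least*
$$\mathrm{OPT}-12\varepsilon\Gamma.$$
*The set $\mathcal K$ depends only on $\varepsilon,\vartheta,\tau$ and $J$. When these are fixed, the linear programs have size linear in $A$, $T$ and $N$ and polynomial in $m$, and the algorithm runs in deterministic polynomial time.*

## 5 A Sharp Rate for Cascades without Pumps

The block length in Theorem 1 is exponential in a power of $J/(\varepsilon\vartheta)$. Much shorter blocks suffice for the classical valley problem. Assumptions 1 and 2 are not imposed in this section.

**Assumption 3 (Spot-market cascade).** *There is one river. It has one reach, flow scale $B$ and no pumps. We have $\pi^u_t=\pi^v_t=0$ and $\pi^s_t\le\pi_{\max}$ for some $\pi_{\max}>0$. Given $\omega$, the daily outcomes are independent, and each is fully revealed at its bidding moment.*

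The restriction to spot trading also admits the reserve revenues of the reduced planner's problem of Schindler et al. (2021). Without pumps, its bids obey $u\ge0$, $0\le v\le s$ and $s+u\le Q(f)$. Optimizing over them amounts to selling $Q(f)$ at the price $\max\{0,\pi^s,\pi^u,\pi^s+\pi^v\}$.

Under Assumption 3, the effect of one day on the optimal schedule is never amplified, however long the cascade.

**Proposition 6.** *Under Assumption 3, problem (C) has an optimal policy with the following property. For every $\omega$, changing the outcome of a single day changes none of the policy's held-back volumes $y_{t,a}$ by more than $6HB$.*

**Theorem 2.** *Let Assumption 3 hold, and use the penalty $\Lambda=\pi_{\max}\sum_a\eta_a$ in (P$_k$). For every $k\ge1$, an optimal solution of (P$_k$) yields a feasible policy for (C) with expected revenue at least $\mathrm{LP}_k$, and*
$$0\le\mathrm{OPT}-\mathrm{LP}_k\le C\,\Lambda BT\sqrt{\frac{\log(k+1)}k},$$
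*where $C$ is an absolute constant. For every $k\ge2$ there is such an instance with one reservoir and $\mathrm{OPT}-\mathrm{LP}_k\ge c\,\Lambda BT/\sqrt k$, where $c>0$ is an absolute constant.*

Thus a single linear program of size $ATN\,m^{O(\varepsilon^{-2}\log(2/\varepsilon))}$ achieves the error $\varepsilon\Lambda BT$. This holds for any number of dams and any reservoir sizes, even if the river runs dry at times.

## Appendix A: Auxiliary Results

Throughout the appendices, $B_j=1$. A *plan* consists of non-anticipative bids and flows that satisfy (1a) and (1b). By (1a), its revenue in hour $t$ is at most $\pi_tP$ in absolute value.

**Lemma 1 (Blending).** *Let Assumption 1 hold and put $s_0=-P^-+\vartheta P/2$. Replace the bids of a plan by $(1-\varepsilon)(s_t,u_t,v_t)+\varepsilon(s_0,0,0)$ and its flows by $(1-\varepsilon)f_t+\varepsilon n_t$. The result is a plan with $f_t\ge-\bar p+\sigma$ and $s_t-v_t\ge-P^-+\sigma P/2$. The expected revenue falls by at most $2\varepsilon\Gamma$. If (1c) held before, it still holds.*

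*Proof.* Since $\zeta_a\ge\eta_a$, $n_{t,a}+\bar p_a\ge\vartheta$ and $\bar g_a\le1$,
$$\eta_a\min\{n_{t,a},\bar g_a\}+\zeta_a\bar p_a\ \ge\ \tfrac12\eta_a\min\{n_{t,a}+\bar p_a,\bar g_a\}+\tfrac12\zeta_a\bar p_a\ \ge\ \tfrac12\vartheta P_a.$$
Summing over $a$ gives $Q(n_t)\ge s_0$. Hence the bids $(s_0,0,0)$ and the flows $n_t$ form a feasible policy with constant levels $w_0$. The claims follow from convexity, Assumption 1 and $\mathbb E\sum_t\pi_t\le\bar\pi T$. ∎

**Lemma 2 (Derating).** *Consider a plan with flows $f_t$ and with $s_t-v_t\ge-P^-+\sigma P/2$. Let $\hat f_t\ge-\bar p$ be non-anticipative flows. Suppose that during day $d$ they agree with $f_t$ outside a set of arcs $\mathcal X_d$ known at the bidding moment, and put $X_d=\sum_{a\in\mathcal X_d}P_a/P$. Then there are bids, determined by the old bids and $X_d$, that form a plan with $\hat f$ and lose at most*
$$3\varepsilon\Gamma+\frac{4\Gamma}{\varepsilon\sigma D}\sum_d\mathbb EX_d$$
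*in expected revenue.*

*Proof.* The term of arc $a$ in $Q$ lies in an interval of length $P_a$, so $Q(\hat f_t)\ge Q(f_t)-X_dP$. If $X_d\le\sigma/2$, lower each spot bid of day $d$ by $\sigma P/2$. Otherwise bid $(-P^-,0,0)$ throughout the day. In both cases (1a) and (1b) hold.

Changes of the first kind cost at most $\sigma\Gamma/2\le\varepsilon\Gamma$. Changes of the second kind affect a set $S$ of at most $(2H/\sigma)\sum_dX_d$ hours and cost at most $2P\sum_{t\in S}\pi_t$. From $\pi_t\le\varepsilon\pi_t^2/\bar\pi+\bar\pi/\varepsilon$ we get $\mathbb E\sum_{t\in S}\pi_t\le\bar\pi(\varepsilon T+\mathbb E|S|/\varepsilon)$, and the bound follows. ∎

**Lemma 3 (Averaging).** *Let $d_0$ be the eve of block $I$.*

*(a) If $X$ is known at some moment between the end of hour $t_I$ and the end of $I$, then $X^I$ and $X^\omega$ are known at that moment.*

*Under Assumption 2, the following also hold.*

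*(b) If $Y$ is a function of $(\omega,\xi_{d'},\dots,\xi_D)$ with $|Y|\le c$, and $d\le d'$, then*
$$\big|\mathbb E[Y\mid\omega,\xi_1,\dots,\xi_d]-Y^\omega\big|\le2c\,2^{-\lfloor(d'-d)/\tau\rfloor}.$$

*(c) If $X$ is a vector-valued function of $(\omega,\xi_1,\dots,\xi_d)$ with $\|X\|_\infty\le c$, and $d\le d_0$, then*
$$\mathbb E\|X^I-X^\omega\|_\infty\le2c\,2^{-\lfloor(d_0-d)/\tau\rfloor}.$$

*Proof.* (a) By the Markov property, $X^I$ is obtained by integrating out $\xi_1,\dots,\xi_{d_0-1}$ under their law given $(\omega,\xi_{d_0})$. This law depends on $\omega$ only through its day-$d_0$ node. Likewise, $X^\omega$ is a function of the current tree node.

(b) Contraction coefficients of stochastic matrices are submultiplicative. Given $\omega$, the law of $\xi_{d'}$ conditional on $\xi_d$ is therefore within total variation distance $2^{-\lfloor(d'-d)/\tau\rfloor}$ of its unconditional law. The Markov property gives the claim.

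(c) Fix $\omega$. The expectation is at most $2c$ times the total variation distance between the joint law of $(\xi_1,\dots,\xi_d)$ and $\xi_{d_0}$ and the product of their marginals. This distance is bounded as in (b). ∎

**Lemma 4 (Borrowing).** *Suppose that $y'\le y+\Delta$ on a river with at most $J$ reaches, where $\Delta\ge0$. Then $w_0-My'=w_0-My+h+Mz$ on that river for some $h,z\ge0$ with $\sum_ih_i\le J\Delta$.*

*Proof.* Send one unit of flow along each reach and onward to the sink, and let $\psi$ be the sum of these flows. Then $\psi\ge1$, and $-M\psi$ is nonnegative with total at most $J$. Take $h=-\Delta M\psi$ and $z=\Delta\psi-(y'-y)$. ∎

## Appendix B: Proofs for Sections 2–4

**Proof of Proposition 1.** Any realization has $f\ge-\bar p$ and $E\ge-P^-$. Since $g-p\le f$ and $\eta\le\zeta$, the energy on arc $a$ is at most each of $\zeta_af_a$, $\eta_af_a$ and $\eta_a\bar g_a$.

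Conversely, let $f\ge-\bar p$. The choice $g=\min\{f^+,\bar g\}$, $p=(-f)^+$ yields the energy $Q(f)$, and the choice $g=0$, $p=\bar p$ yields $-P^-$. In both cases $z=f-g+p\ge0$. Convex combinations yield all energies in between. ∎

**Proof of Proposition 2.** Problem (C) is a feasible and bounded finite linear program. Let $f$ be optimal flows. We keep the bids and construct flows $f'$ with levels $w'$ hour by hour. Choose $f'_t$ with the smallest sum of entries subject to (1c) and
$$\min\{f_t,1\}\ \le\ f'_t\ \le\ f_t+\sum_{t'<t}(f_{t'}-f'_{t'}).$$
By induction the last sum is nonnegative. The upper bound is an admissible choice because it leads to the levels $w_t$. Since $\bar g\le1$, we have $Q(f'_t)\ge Q(f_t)$, so the new policy is optimal. Also $f'_t\ge-1$.

Call an arc *heavy* if $f'_{t,a}>1$. No directed path of heavy arcs leads from a non-full reservoir to a non-empty reservoir or to the sink, for otherwise the flow along it could be reduced. Hence every heavy arc $a$ falls under one of two cases.

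1. The set $U$ of nodes from which the tail of $a$ can be reached by heavy arcs, including the tail, consists of full reservoirs. Its content has not decreased in hour $t$, so its net outflow is at most its natural inflow, which is at most 1. Arc $a$ leaves $U$, and no heavy arc enters $U$.

2. The set $U$ of nodes that can be reached from the head of $a$ by heavy arcs, including the head, consists of empty reservoirs. Its net inflow along arcs is at most 0. Arc $a$ enters $U$, and no heavy arc leaves $U$.

In both cases $U$ is connected. On each reach, a maximal run of consecutive nodes of $U$ therefore contains an end of the reach or is all of $U$. So at most $2J$ arcs cross the boundary of $U$. Each crossing arc other than $a$ offsets at most one unit in the balance of $U$. It follows that $f'_{t,a}\le1+(2J-1)=2J$. ∎

**Proof of Proposition 3.** Concatenate the blocks of the solution, adding $z_I$ to the flows in the first hour of $I^+$. This gives a plan whose levels lie in $[0,\bar w]$ and satisfy
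$$w_t=w_{t-1}+\phi_t+h_t+Mf_t.$$
Here $h_t=h_I$ in the first hour of $I^+$, and $h_t=0$ otherwise. We track a vector $o_t\in[0,w_t]$ of fictitious water, starting from $o_0=0$.

*Step 1: Removing fictitious water.* In hour $t$, decompose $f_t$ into paths and cycles that traverse each arc in the direction of its net flow. The paths, some of length zero, carry the supplies $w_{t-1}+\phi_t+h_t$ to the final levels $w_t$ or to the sink. Delete path flow amounting to $o_{t-1,i}+h_{t,i}$ from the paths that start at reservoir $i$.

Each entry of the remaining flow $f^\circ_t$ lies between 0 and the corresponding entry of $f_t$. Moreover,
$$w_t-o'_t=w_{t-1}-o_{t-1}+\phi_t+Mf^\circ_t\tag{5}$$
for some $o'_t\in[0,w_t]$. In each river, the total of $o'_t$ is at most that of $o_{t-1}+h_t$.

*Step 2: Refilling.* Choose $c_t\in[0,o'_t]$ whose total in each river is the smaller of $\sigma$ and the total of $o'_t$ there. Set $o_t=o'_t-c_t$. Let $\chi_t$ be a flow that sends $c_t$ to the sink along directed paths, so that $0\le\chi_t\le\sigma$ and $M\chi_t=-c_t$. The actual flows are
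$$\hat f_t=(1-\varepsilon)(f^\circ_t-\chi_t)+\varepsilon n_t.$$
By (5), they produce the levels $(1-\varepsilon)(w_t-o_t)+\varepsilon w_0\in[0,\bar w]$. By Assumption 1,
$$\hat f_t\ge-\bar p+\varepsilon(n_t+\bar p)-\sigma\ge-\bar p.$$

*Step 3: Bidding.* Call a river *short* on a day if it holds fictitious water at the bidding moment, counting the water just borrowed. On all other rivers, $\hat f$ equals the blended flow of Lemma 1 throughout the day.

During a short day, the river's fictitious water either falls by at least $\sigma H$ or vanishes. The latter happens at most once per block boundary. River $j$ is thus short on at most $h^j/(\sigma H)+D/k$ days.

Apply Lemma 1 and then Lemma 2, where $\mathcal X_d$ consists of the arcs of the short rivers. The expected market revenue falls by at most
$$5\varepsilon\Gamma+\frac{4\Gamma}{\varepsilon\sigma D}\sum_j\frac{P_j}P\Big(\frac{\mathbb Eh^j}{\sigma H}+\frac Dk\Big)=5\varepsilon\Gamma+\sum_j\Lambda_j\mathbb Eh^j+\frac{4\Gamma}{\varepsilon\sigma k}.$$
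The middle term is already subtracted in $\mathrm{LP}_k$, and the last term is at most $\varepsilon\Gamma$. Each hour requires one flow decomposition and elementary updates. ∎

**Proof of Proposition 4.** Index the terms of $Z_I/3$ by $i$, and denote their weights by $\mu_i$, so that $\sum_i\mu_i=1$. Let $F_{d,i}$ be the increment during day $d$ of the corresponding coordinate of $y-y^\omega$ or of the cumulative sum of $n-n^\omega$. It is a function of $(\omega,\xi_1,\dots,\xi_d)$ with $F^\omega_{d,i}=0$.

By (2), each coordinate of $y$ changes by at most $3J$ per hour. Hence $|F_{d,i}|\le V$, and $e^I$ and $\nu^I$ move by at most $V$ within a day. Consequently,
$$\frac{Z_I}3\le\|e^I_{t_I}\|_\infty+V+\sum_i\mu_i\max_{d\in I}\Big|\sum_{d'\in I,\,d'\le d}F^I_{d',i}\Big|.\tag{6}$$
Applying Lemma 3(c) to the daily increments of the vector $y-y^\omega$ gives, for every block,
$$\mathbb E\|e^I_{t_I}\|_\infty\le2V\sum_{l\ge0}2^{-\lfloor l/\tau\rfloor}=4\tau V.\tag{7}$$

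*Step 1: Choosing the block length.* For $l=1,\dots,L+1$, let $I_l(d)$ be the block of length $\tau L^l$ that contains day $d$, and put
$$\mathcal E_l=\sum_d\sum_i\mu_i\,\mathbb E\big(F_{d,i}^{I_l(d)}\big)^2\in[0,DV^2].$$
The conditioning $\sigma$-algebras grow with $l$, so $\mathcal E_l$ is nondecreasing. Thus $\mathcal E_l-\mathcal E_{l-1}\le DV^2/L$ for some $l\ge2$. Let $k=\tau L^l\in\mathcal K$ and $k'=k/L\ge\tau L$. By orthogonality and the Cauchy–Schwarz inequality,
$$\sum_d\sum_i\mu_i\,\mathbb E\big|F^{I_l(d)}_{d,i}-F^{I_{l-1}(d)}_{d,i}\big|\le\frac{DV}{\sqrt L}.\tag{8}$$

*Step 2: Cancellation between sub-blocks.* Fix $i$ and a block of length $k$. It consists of at most $L$ sub-blocks of length $k'$. Let $Y_b$ be the sum of $F^{I_{l-1}(d)}_{d,i}$ over the $b$-th sub-block. Then $|Y_b|\le k'V$ and $Y^\omega_b=0$. Moreover, $Y_b$ depends only on $\omega$ and the outcomes of that sub-block and its eve.

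Let $\mathcal H_b$ be generated by $\omega$ and all outcomes up to the end of sub-block $b$, and let $\mathcal H_{-1}$ and $\mathcal H_0$ be generated by $\omega$. By Lemma 3(b),
$$|\mathbb E[Y_b\mid\mathcal H_{b-2}]|\le2^{1-L}k'V.$$
The variables $Y_b-\mathbb E[Y_b\mid\mathcal H_{b-2}]$ are bounded by $2k'V$. They form one martingale difference sequence for even $b$ and another for odd $b$. By Doob's $L^2$ inequality, the largest absolute partial sum of either sequence has expectation at most $4k'V\sqrt L$.

An incomplete sub-block contributes at most $k'V$. The largest absolute partial sum of $F^{I_{l-1}(d)}_{d,i}$ over the block therefore has expectation at most
$$kV\Big(\frac8{\sqrt L}+2^{1-L}+\frac1L\Big)\le\frac{10kV}{\sqrt L}.\tag{9}$$

*Step 3: Conclusion.* There are at most $2D/k$ blocks, and $4\tau+1\le5k/\sqrt L$. Combining (6)–(9) yields
$$\frac13\sum_I\mathbb EZ_I\le\frac{DV}{\sqrt L}+\frac{2D}k\cdot\frac{15kV}{\sqrt L}=\frac{31DV}{\sqrt L}\le\delta DV.$$
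By (7), the second sum in (3) is at most $8DV/L^2\le\delta DV$. ∎

**Proof of Proposition 5.** In block $I$, use the levels $w_0-M\hat y^I_t$ and the flows $\hat f_t=n_t-\hat y^I_t+\hat y^I_{t-1}$. By Lemma 3(a), they are $I$-adapted, and $W_I=w_0-M\hat y^I_{t_I}$ is an admissible target. Definition (4) gives, on river $j$,
$$y^\omega_t-r-2\rho_{t,j}\le\ell_t\le y^\omega_t-r,\qquad\ell_{t,a}\le y^I_{t,a}\ \text{ for }a\in\mathcal M_j.\tag{10}$$
In particular, the first block starts at $w_0$.

*Step 1: Reservoir bounds.* The levels associated with $y^I$ and $y^\omega$ are averages of feasible levels. If a reservoir is not interior to a segment, all of its arcs are marked. By (10), its level under $\hat y^I$ equals its level under $y^I$.

If reservoir $i$ is interior to a segment, with incoming arc $a$ and outgoing arc $a'$, its level is $w_{0,i}+\hat y^I_{t,a'}-\hat y^I_{t,a}$. This difference of maxima lies between
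$$y^I_{t,a'}-y^I_{t,a}\qquad\text{and}\qquad\ell_{t,a'}-\ell_{t,a}=y^\omega_{t,a'}-y^\omega_{t,a}.$$
The level is therefore feasible.

*Step 2: Flow bounds.* Let $b$ be the first arc in the segment of $a$. Then $0\le n_{t,a}-n_{t,b}\le\sigma$, and the same holds for $n^\omega$. Since $\rho_{t,j}$ is nondecreasing, (2) implies
$$\ell_{t,a}-\ell_{t-1,a}\le(n^\omega_{t,a}+\bar p_a-\sigma)+n_{t,b}-n^\omega_{t,b}\le n_{t,a}+\bar p_a.$$
The increments of $y^I_{t,a}$ obey the same bound because $n^I_t=n_t$. So do the increments of the maximum. Hence $\hat f_t\ge-\bar p$.

*Step 3: Bids.* Prices and activations in block $I$ are fixed by the conditioning, and $Q$ is concave. The averaged bids $(s^I_t,u^I_t,v^I_t)$ and flows $f^I_t$ therefore form a plan. It has the expected revenue of the reference policy and inherits the last inequality in (2).

For a day $d\in I$, let $\mathcal X_d$ contain the arcs with $|e^I_{t,a}|>r/2$ at the end of day $d-1$. We have $r\ge2V$, and $e^I$ moves by at most $V$ within a day. By (10), the floor does not bind during day $d$ on any arc outside $\mathcal X_d$. By (3),
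$$\sum_d\mathbb EX_d\le\frac{2k}r\sum_I\mathbb EZ_I\le6\sqrt\delta\,D.$$
Lemma 2 now gives $I$-adapted bids for $\hat f$ at a loss of at most $3\varepsilon\Gamma+24\sqrt\delta\,\Gamma/(\varepsilon\sigma)$.

*Step 4: Borrowing.* Let $t$ be the last hour of $I$. Applying (10) to both $I$ and $I^+$ gives, on river $j$,
$$\hat y^{I^+}_t\le\hat y^I_t+\Delta_{I,j},\qquad\Delta_{I,j}=r+2\rho_{t,j}+\|e^{I^+}_t\|_\infty,$$
where $\rho_{t,j}$ refers to block $I$. Lemma 4 supplies $I$-adapted vectors $h_I$ and $z_I$. There are at most $D/k$ block boundaries, and $|\mathcal M_j|\le4J/\sigma$. By (3),
$$\sum_j\frac{P_j}P\sum_I\mathbb E\Delta_{I,j}\le\Big(\sqrt\delta+\frac{24J\delta}\sigma+\delta\Big)DV\le\frac{32J\sqrt\delta}\sigma\,DV.$$
Since $DV=6JT$, the expected penalty is at most
$$\frac{4\bar\pi P}{\varepsilon\sigma^2}\cdot J\cdot\frac{32J\sqrt\delta}\sigma\cdot6JT=\frac{768J^3\sqrt\delta}{\varepsilon\sigma^3}\,\Gamma.$$
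The total loss relative to OPT is thus at most $\big(5\varepsilon+792J^3\sqrt\delta/(\varepsilon\sigma^3)\big)\Gamma\le6\varepsilon\Gamma$. ∎

**Proof of Theorem 1.** If $D<\max\mathcal K$, the largest block length makes (P$_k$) identical to (C). Otherwise Propositions 4 and 5 apply. In both cases $\max_{k\in\mathcal K}\mathrm{LP}_k\ge\mathrm{OPT}-6\varepsilon\Gamma$. Every $k\in\mathcal K$ is at least $4/(\varepsilon^2\sigma)$, so Proposition 3 gives the guarantee.

The probabilities in (P$_k$) are obtained by multiplying transition matrices and have polynomial encoding length. For fixed $\varepsilon,\vartheta,\tau$ and $J$, we therefore solve a constant number of linear programs of polynomial size. ∎

## Appendix C: Proofs for Section 5

Here $B=1$ and $V=6H$. We number the reservoirs $1,\dots,A$ from the top, and arc $a$ leaves reservoir $a$. The flows of each day are known at its bidding moment, so the best bids earn $(\pi^s_t)^+Q(f_t)$.

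We use the following form of the bounded differences inequality (McDiarmid 1989). Let $X$ be a centered function of $l$ independent variables that changes by at most $V$ when one of them changes. Then $\mathbb E\exp(\lambda X)\le\exp(\lambda^2lV^2/8)$ for all real $\lambda$. It follows that $\mathbb P(X<-r)\le\exp(-2r^2/(lV^2))$ for $r>0$. It also follows that the largest absolute value among $K$ such variables has expectation at most $V\sqrt{l\log(2K)/2}$.

**Proof of Proposition 6.** By Proposition 2, we may impose $0\le f_t\le2$. The problem that remains after day $d$ depends on the past only through the tree node and the current vector $y$. It is always feasible, because the natural discharge is admissible.

Let $Y$ and $Y'$ be optimal continuations from the same node, with initial vectors $y\le y'+c$ for a scalar $c\ge0$. The processes
$$\min\{Y,Y'+c\}\qquad\text{and}\qquad\max\{Y-c,Y'\}$$
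start from $y$ and $y'$, respectively. Their first coordinates lie between those of $Y$ and $Y'$, and so do the differences of their consecutive coordinates. Hence their levels are feasible.

On each arc and in each hour, the two new flows lie between the two old flows and have the same sum. The flow bounds are thus preserved. The revenue is a sum of concave functions of single flows, so the combined revenue does not decrease. Both new processes are therefore optimal.

Taking $y=y'$ and $c=0$ shows that the compact set of optimal continuations is closed under maxima, so it has a greatest element. For general $c$, the greatest optimal continuations satisfy $\max\{Y-c,Y'\}\le Y'$, that is, $Y\le Y'+c$.

Now take the greatest optimal policy for the whole problem. After every day it follows the greatest optimal continuation, since otherwise that continuation could be substituted. Changing $\xi_d$ changes $y$ during day $d$ by at most $3H\le V$. By the comparison above, the same bound holds at all later times. ∎

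**Proof of Theorem 2.**

*Implementation.* Apply Step 1 of the proof of Proposition 3 with $o_t=o'_t$, and use the flows $f^\circ_t$. They are feasible by (5). Without pumps, each borrowed unit crosses each arc at most once. Removing it costs at most $\pi_{\max}\sum_a\eta_a=\Lambda$. The resulting policy thus earns at least $\mathrm{LP}_k$, and in particular $\mathrm{LP}_k\le\mathrm{OPT}$.

*Upper bound on the gap.* Take the policy of Proposition 6. Let $x_{t,a}=\sum_{i\le a}w_{t,i}$, which differs from $y_{t,a}$ by a constant. Put $\bar x_a=\sum_{i\le a}\bar w_i$ and $x_{t,0}=\bar x_0=n_{t,0}=0$. The constraints read
$$0\le x_{t,a}-x_{t,a-1}\le\bar w_a,\qquad x_{t,a}\le x_{t-1,a}+n_{t,a}.\tag{11}$$
In block $I$, define
$$\tilde x_{t,a}=\min_{t_I\le t'\le t,\ 0\le b\le a}\Big\{x^\omega_{t',b}+\sum_{t'<t''\le t}n_{t'',b}+\bar x_a-\bar x_b\Big\}.$$
Both $x^\omega_{t,b}$ and $n_{t,b}$ are nondecreasing in $b$. A termwise comparison of the minima then shows that $\tilde x$ satisfies (11).

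The choice $(t',b)=(t,a)$ gives $\tilde x\le x^\omega$. Since $x^\omega$ satisfies (11) with $n^\omega$ in place of $n$, we also have
$$\tilde x\ge x^\omega-2\nu^*,\qquad\text{where }\nu^*=\max_{t,b}|\nu^I_{t,b}|.$$

To bound $\nu^*$, fix $\omega$ and group the arcs by the integer part of $H^{-1}\sum_tn^\omega_{t,b}$, where the sum runs over the hours of $I$. This produces at most $k+1$ groups of consecutive arcs. Let $b^-$ and $b^+$ be the first and the last arc in the group of $b$. Monotonicity of $n_{t,b}$ in $b$ gives
$$\nu^I_{t,b^-}-H\le\nu^I_{t,b}\le\nu^I_{t,b^+}+H.$$
Within a day, $\nu^I$ moves by at most $H$. We apply the maximal inequality above to the at most $2(k+1)$ extreme arcs and the at most $k$ ends of days. This yields $\mathbb E\nu^*=O\big(H\sqrt{k\log(k+1)}\big)$.

Set $r=V\sqrt{(k+1)\log(k+1)}$, and let the trader follow $\hat x^I=\max\{x^I,\tilde x-r\}$. This process is $I$-adapted, satisfies (11) and has $\hat x^I_{t,0}=0$. In the first block it starts from the initial levels.

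The flow on arc $a$ in hour $t$ differs from $f^I_{t,a}$ only if $e^I_{t-1,a}<-r$ or $e^I_{t,a}<-r$. By Proposition 6 and the bounded differences inequality, this has probability at most $2/(k+1)^2$. By Jensen's inequality, the flows $f^I$ earn at least OPT. The flows of $\hat x^I$ therefore earn at least $\mathrm{OPT}-2\Lambda T/(k+1)^2$.

Given $\omega$, the deviation at the start of a block depends on a single daily outcome, so it is at most $V$ on every arc. At each block boundary we thus have $\hat x^{I^+}\le\hat x^I+V+r+2\nu^*$. By Lemma 4, the expected penalty is at most
$$\Lambda\,\frac Dk\cdot O\Big(H\sqrt{k\log(k+1)}\Big)=O\Big(\Lambda T\sqrt{\log(k+1)/k}\Big).$$

*Lower bound on the gap.* Let $H=1$, and let $T/2$ be a multiple of $k$. Take one initially empty reservoir of capacity $T$ with $\bar g=B=2$ and $\eta=1$. The inflows are independent and uniform on $\{0,1\}$. The price is 0 in the first half of the horizon and $1/2$ in the second, and $\pi_{\max}=\Lambda=1$. All inflow can be sold in the second half, so OPT is half of the expected total inflow.

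In (P$_k$), each unit borrowed and each unit released in the first half lowers the objective by at least $1/2$ relative to OPT. In a block $I$ of the first half, these two amounts add up to at least
$$\Big|\sum_{t\in I}\phi_t-(W_{I^+}-W_I)\Big|.$$
The two targets are independent of the first $k-1$ inflows of the block. The mean absolute deviation of their binomial sum from any constant is $\Omega(\sqrt k)$. Summing over the $T/(2k)$ blocks of the first half gives $\mathrm{OPT}-\mathrm{LP}_k=\Omega(T/\sqrt k)$. ∎
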